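# Efficient prediction-based estimation of the asymptotic variance of a diffusion from high-frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the variance in the central limit theorem for time averages of a function $f$ of an ergodic diffusion, when no parametric model is available. The diffusion is uniformly elliptic on the $d$-dimensional torus, its coefficients are unknown and only measurable, and it is observed at times $i\Delta_n$, $i\le n$, with $\Delta_n\to0$ and $n\Delta_n\to\infty$. From prediction-based estimating functions with several short lags we construct an estimator that converges at rate $\sqrt{n\Delta_n}$ and attains the efficiency bound for continuous observation, in every dimension. For the long-run variance of the sampled sequence, no rate condition is needed. For the continuous-time variance of a $\beta$-Hölder function, the condition $n\Delta_n^{3+2\beta}\to0$ is sufficient. When $d\ge7+4\beta$, no estimator allows a larger exponent.

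**Keywords:** *Diffusion process, Green–Kubo formula, high-frequency data, measurable coefficients, potential operator, prediction-based estimating function, rate condition, semiparametric efficiency.*

## 1 Introduction

The fluctuations of a time average of a stationary diffusion $(X_t)$ are governed by the asymptotic variance
$$\mathcal V(f)=2\int_0^\infty \operatorname{Cov}\big(f(X_0),f(X_t)\big)\,dt. \tag{1.1}$$
In statistics it determines standard errors, and in physics (1.1) is the Green–Kubo formula for a transport coefficient. Jørgensen and Sørensen (2020) showed that quantities of this kind determine the limit laws of prediction-based estimators under high-frequency sampling. They worked under the rate condition $n\Delta_n^3\to0$, and proposed to evaluate the variance by simulating a fitted parametric model. We ask how accurately the data themselves determine this variance, and whether a rate condition is really needed.

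We study stationary diffusions on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with generator
$$\mathcal L\phi=\frac1{2m}\operatorname{div}(mA\nabla\phi)+b^T\nabla\phi, \tag{1.2}$$
where the weight $m$, the matrix $A$ and the vector field $b$ are unknown and measurable. The data are $X_0,X_{\Delta_n},\dots,X_{n\Delta_n}$, and
$$\Delta_n\to0,\qquad T=n\Delta_n\to\infty. \tag{1.3}$$
Besides (1.1) we consider the long-run variance of the sampled sequence,
$$\mathcal V_\Delta(f)=\Delta\sum_{k\in\mathbb Z}\operatorname{Cov}\big(f(X_0),f(X_{k\Delta})\big).$$

We prove three results.

1. For every bounded $f$, every $d$ and every scheme (1.3), an explicit estimator of $\mathcal V_{\Delta_n}(f)$ is asymptotically normal at rate $\sqrt T$. If $f$ is $\beta$-Hölder, $0\le\beta\le1$, and $n\Delta_n^{3+2\beta}\to0$, the same holds for $\mathcal V(f)$ (Theorem 4.3).
2. The estimator is locally asymptotically minimax, with the exact constant. It cannot be improved even if the whole path is observed and $m$ and $A$ are known (Theorem 4.4).
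3. If $d\ge7+4\beta$, the exponent $3+2\beta$ cannot be increased, whatever estimator is used (Theorem 5.1 and Corollary 5.2). Thus the exponent in $n\Delta_n^3\to0$ is optimal for bounded $f$ when $d\ge7$, and that in $n\Delta_n^5\to0$ is optimal for smooth $f$ when $d\ge11$.

The first result contrasts with estimation of nonlinear integral functionals of a density, where the parametric rate requires $d/4$ derivatives (Birgé and Massart, 1995). The third contrasts with smooth parametric models, where conditions $n\Delta_n^\kappa\to0$ with arbitrarily large $\kappa$ can be accommodated (Kessler, 1997).

Estimation of asymptotic variances has a large literature. Batch means converge at the cube root of the sample size (Flegal and Jones, 2010). Under exponential mixing, flat-top lag windows have error of order $(\log T/T)^{1/2}$ (Politis and Romano, 1995), which to our knowledge is the best rate previously available for our model. The parametric rate has been obtained for finite Markov chains (Agrawal et al., 2024). It is also available when the dynamics are known well enough to simulate regenerations or couplings (Mykland et al., 1995; Douc et al., 2022). Efficient estimation of functionals of a continuously observed diffusion is treated by Kutoyants (2004) in dimension one, and by Nickl and Ray (2020) and Giordano and Ray (2025) in higher dimensions under smoothness assumptions on the drift.

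Our construction draws on several known ideas. Prediction-based estimating functions are due to Sørensen (2000). Approximate solutions of the Poisson equation and its adjoint are used as control variates for (1.1), with a known generator, by Pavliotis et al. (2024); see also Blassel et al. (2026). Compensating for a coarse state space by memory terms goes back to Zwanzig (1961), and doubly robust estimators with a delay appear in Yuan et al. (2021). The point here is that each additional lag reduces the bias by a power of $T$, however rough the coefficients are. At high frequency all the lags fit into a vanishing time interval, so they add nothing to the limiting variance. The proof of the third result uses priors with matching moments, as in Lepski et al. (1999).

Section 2 contains the notation, the assumptions and the estimating functions. Section 3 compares discrete and continuous time averages. Section 4 defines the estimator and establishes its efficiency, and Section 5 treats the rate condition. The proofs are in Appendix A, and three auxiliary bounds are in Appendix B.

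## 2 Preliminaries

We fix the notation and the model, recall the facts about diffusions that we use, and define the estimating functions.

### 2.1 Notation

1. The distance on the torus is $|x-y|$. The supremum norm is $\|\cdot\|$, and for a tuple of functions it denotes the largest of their norms.
2. For $0<\beta\le1$, $[\phi]_\beta$ is the Hölder seminorm and $\|\phi\|_{C^\beta}=\|\phi\|+[\phi]_\beta$. By $C^0$ we mean the bounded measurable functions with the supremum norm.
3. The invariant distribution is $\mu$, the norm of $L^2(\mu)$ is $\|\cdot\|_2$, and $\phi^*=\phi-\mu(\phi)$.
4. We write $\Delta=\Delta_n\le1$ and $x_i=X_{i\Delta}$, $i\in\mathbb Z$. Limits are taken along any sequence of pairs $(n,\Delta)$ satisfying (1.3).
5. Unless otherwise stated, $C$ and $c$ are positive constants depending only on $d$ and on the number $\Lambda$ below. The symbol $L_n$ denotes a bound of the form $C(\log T)^C$. All three may change from line to line.

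### 2.2 Assumptions

Fix $\Lambda\ge5$. The estimator will not depend on $\Lambda$.

**Condition 2.1.** *The coefficients in (1.2) are Borel functions, $A$ is symmetric, and*
$$\Lambda^{-1}\le m\le\Lambda,\qquad \Lambda^{-1}I\le A\le\Lambda I,\qquad |b|\le\Lambda .$$
*The associated diffusion $(X_t)_{t\in\mathbb R}$ is stationary.*

We denote this class of generators by $\mathcal D$. For suitable $\Lambda$, it contains any uniformly elliptic Itô equation with bounded measurable drift and Lipschitz diffusion matrix (take $m=1$). It also contains those with a measurable scalar diffusion coefficient $\sigma$ bounded away from $0$ and $\infty$ (take $m=\sigma^{-2}$).

### 2.3 Probabilistic notions

The operator (1.2) is defined by its bilinear form on $H^1(\mathbb T^d)$. Let $(P_t)$ be its semigroup and $P_t^\dagger$ the adjoint in $L^2(m\,dx)$. We use the following classical facts, in which $0<t\le1$ in (F1)–(F3).

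**(F1)** $P_t$ has a kernel $p_t(x,y)$ with respect to $m(y)dy$, and
$$ct^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t}.$$

**(F2)** There is $\alpha=\alpha(d,\Lambda)\in(0,1)$ such that $[P_t\phi]_\alpha+[P_t^\dagger\phi]_\alpha\le Ct^{-\alpha/2}\|\phi\|$.

**(F3)** $\|\mathcal LP_t\phi\|_{L^2}\le Ct^{-1}\|\phi\|_{L^2}$. The $L^2$-domain of $\mathcal L$ does not depend on $b$, and on it $\|\nabla\phi\|_{L^2}\le C(\|\mathcal L\phi\|_{L^2}+\|\phi\|_{L^2})$.

**(F4)** There is a continuous $\mathbb R^d$-valued martingale $M$ with $d\langle M\rangle_t=A(X_t)dt$ such that, for continuous $\phi$ in the domain,
$$\phi(X_t)-\phi(X_0)=\int_0^t\mathcal L\phi(X_s)\,ds+\int_0^t\nabla\phi(X_s)^TdM_s .$$
For a fixed initial law and a bounded vector field $\zeta$, replacing $b$ by $b+A\zeta$ multiplies the law of the path by the stochastic exponential of $\int\zeta(X_s)^TdM_s$.

For (F1) and (F2) see Aronson (1968) and Saloff-Coste (1992). For (F3) see Ouhabaz (2005), and for (F4) see Fukushima et al. (2011) and Lunt et al. (1998).

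A tilde marks objects belonging to the reversed process $(X_{-t})$. Its semigroup $\tilde P_t$ is the adjoint of $P_t$ in $L^2(\mu)$.

**Lemma 2.2.** *We have $\mu(dx)=\varrho(x)m(x)dx$ with $\varrho\ge c$ and $\|\varrho\|_{C^\alpha}\le C$. For all $t>0$,*
$$\|P_t\phi^*\|\le Ce^{-ct}\|\phi\|,\qquad \|P_t\phi^*\|_2+t\|\mathcal LP_t\phi\|_2\le Ce^{-ct}\|\phi\|_2, \tag{2.1}$$
$$[P_t\phi]_\alpha\le Ct^{-\alpha/2}e^{-ct}\|\phi\|, \tag{2.2}$$
$$\mathbb E\big(|X_t-X_0|^2\mid X_0\big)\le Ct. \tag{2.3}$$
*The same bounds hold for the reversed process.*

### 2.4 Prediction-based estimating functions

We predict from $q$ observations spaced $r$ sampling steps apart, where
$$r=\Big\lceil\frac1{\Delta\log T}\Big\rceil,\qquad \tau=r\Delta,\qquad q=\lceil\tau^{-1/2}\rceil,\qquad \ell=(2q+1)r-1 .$$
Under (1.3) these choices give
$$\tau^{-1}\le\log T,\qquad q\le L_n,\qquad q\to\infty,\qquad \varepsilon:=\ell\Delta\to0 .$$
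Divide the torus into $N=\lfloor T^{1/(20d)}\rfloor^d\le T^{1/20}$ congruent cubes $K$. Let $\mathcal P$ be the space of functions that are constant on each cube. For a function $H$ of $(x_{-\ell},\dots,x_\ell)$, its sample mean is
$$\mathbb E_nH=\frac1{n-2\ell+1}\sum_{i=\ell}^{n-\ell}H(x_{i-\ell},\dots,x_{i+\ell}).$$

Let $F$ be $f$ minus a constant, let $v=(v_1,\dots,v_q)$ be bounded functions, and put $u=v_1+\dots+v_q$. Define
$$S_i=\Delta\sum_{k=0}^{r-1}F(x_{i-k}),\qquad R_i^l=S_i+u(x_i)-\sum_{j=1}^lv_j(x_{i-jr}),\qquad W_i=\sum_{l=1}^q\sum_{j=0}^{l-1}v_l(x_{i-jr}).$$
Here $v_1(x_{i-r})$ is meant to predict $S_i+u(x_i)$, and each further $v_l$ predicts the remaining error from an older observation. Whatever $v$ is, the last residual $R_i=R_i^q$ satisfies
$$R_i=S_i+W_i-W_{i-r}. \tag{2.4}$$

With $F=\hat F:=f-\mathbb E_nf(x_0)$, the estimating function is
$$G_n(v)=\Big(\big(\mathbb E_n[1_K(x_{-lr})R_0^l]\big)_{K,\,1\le l\le q},\ \mathbb E_nu(x_0)\Big)\in\mathbb R^{qN+1},\qquad v\in\mathcal P^q. \tag{2.5}$$
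It is affine in $v$. We let $\hat v$ be the least squares solution of $G_n(v)=0$, taking the one of smallest Euclidean norm if there are several. For $q=1$ this is essentially the temporal difference equation of Bradtke and Barto (1996).

Replacing every $x_{i-k}$ by $x_{i+k}$, and $v$ by a second tuple $\tilde v$, defines $\tilde S_i$, $\tilde R_i$, $\tilde W_i$ and an estimator $\hat{\tilde v}$. In particular,
$$\tilde R_i=\tilde S_i+\tilde W_i-\tilde W_{i+r}. \tag{2.6}$$

## 3 Limit theory for discretized diffusions

The potential operator and its discrete version are
$$U\phi=\int_0^\infty P_t\phi^*\,dt,\qquad U_\Delta\phi=\Delta\sum_{k\ge1}P_{k\Delta}\phi^* .$$
Thus $\mathcal LU\phi=-\phi^*$ and $\mathcal V(f)=2\mu(f^*Uf)$.

**Lemma 3.1.** *We have $\|U\phi\|_{H^1}\le C\|\phi\|_2$. Moreover,*
$$\|U\phi\|_{C^\alpha}+\|U_\Delta\phi\|_{C^\alpha}\le C\|\phi\|,\qquad \|U_\Delta\phi-U\phi\|\le C\Delta^{\alpha/2}\|\phi\|,$$
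*and these two bounds also hold for $\tilde U$ and $\tilde U_\Delta$.*

The next result is the only source of a rate condition in this paper.

**Proposition 3.2.** *For $0\le\beta\le1$,*
$$|\mathcal V_\Delta(f)-\mathcal V(f)|\le C\Delta^{1+\beta}\|f\|_{C^\beta}^2 .$$

The variables
$$D_k(\phi)=\Delta\phi^*(x_k)+U_\Delta\phi(x_k)-U_\Delta\phi(x_{k-1})$$
are martingale differences. They are close to their continuous-time counterparts.

**Proposition 3.3.** *For bounded $\phi$,*
$$\mathbb E\Big(D_k(\phi)-\int_{(k-1)\Delta}^{k\Delta}\nabla U\phi(X_t)^TdM_t\Big)^2\le C\Delta^2\|\phi\|^2, \tag{3.1}$$
*and consequently*
$$\frac1T\,\mathbb E\Big(\Delta\sum_{k=1}^n\phi^*(x_k)-\int_0^T\nabla U\phi(X_t)^TdM_t\Big)^2\le C(\Delta+T^{-1})\|\phi\|^2. \tag{3.2}$$

By (3.2), the central limit theorem for sample means holds under (1.3) alone. Related bounds for Riemann sums are given by Altmeyer and Chorowski (2018).

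**Remark 3.4.** The Monte Carlo method in Section 5 of Jørgensen and Sørensen (2020) averages independent copies of $a^{-1}e^{a\xi}g_1(X_0)g_2(X_\xi)$, where $\xi$ is exponential with rate $a$. The expected absolute value of this variable is $\int_0^\infty\mathbb E|g_1(X_0)g_2(X_t)|\,dt$, and the integrand tends to $\mu(|g_1|)\mu(|g_2|)$. Apart from trivial cases the variable is therefore not integrable, and the averages do not converge almost surely. The tail of (1.1) must be treated in another way.

## 4 Asymptotic theory

In this section $f$ is any bounded measurable function, normalized so that $\|f\|\le1$.

### 4.1 The estimator

Put
$$\Psi(F,v,\tilde v)=\frac1\tau\Big\{\tilde S_0\Big(\tilde S_0+2\sum_{j=2}^{2q}S_{jr-1}\Big)+2\tilde S_0W_{\ell-r}+2\tilde W_rR_\ell\Big\}. \tag{4.1}$$
The first term accounts for the autocovariances up to a time of order $\varepsilon$. The other two replace the entire tail. Our estimator is
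$$\hat{\mathcal V}_n=\mathbb E_n\Psi(\hat F,\hat v,\hat{\tilde v}),$$
truncated to $[-T,T]$ so that its moments are controlled.

For fixed $F$, $v$ and $\tilde v$, let
$$z_l(x)=\mathbb E(R_0^l\mid x_{-lr}=x),\qquad \tilde z_l(x)=\mathbb E(\tilde R_0^l\mid x_{lr}=x).$$
The bias of (4.1) is essentially the product of $z_q$ and $\tilde z_q$.

**Lemma 4.1.** *For all $F$, $v$ and $\tilde v$,*
$$|\mathbb E\Psi-\mathcal V_\Delta(f)|\le L_n\Big\{\|z_q\|\,\|\tilde z_q\|+|\mu(F)|\big(|\mu(F)|+|\mathbb EW_0|+|\mathbb E\tilde W_0|\big)\Big\}.$$

Let $G(v)$ be (2.5) with $\mathbb E$ in place of $\mathbb E_n$ and with $F=f^*$. Put
$$v^0=(U_\Delta f,0,\dots,0),\qquad \delta=T^{-\alpha/(40d)}.$$
We can only guarantee that $\mathcal P$ approximates the potential to within a very small power of $1/T$. The next lemma shows that $q$ lags raise this error to the power $q$.

**Lemma 4.2.** *For large $n$, uniformly over $\mathcal D$, the equation $G(v)=0$ has a unique solution $\bar v\in\mathcal P^q$. It has the following properties.*

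(a) *$\|\bar v-v^0\|\le L_n\delta$, and $\mu(\bar v_l)=0$ for all $l$.*

(b) *For $F=f^*$ and $v=\bar v$, we have $\|z_q\|\le L_n\delta^q$.*

(c) *$\|v-\bar v\|\le L_nN|G(v)|$ for all $v\in\mathcal P^q$.*

*The same holds for the reversed process.*

To state the main result, define
$$g=Uf,\qquad \tilde g=\tilde Uf,\qquad w=U(f^*g),\qquad \psi=2(\nabla w+\tilde g\,\nabla g),$$
and
$$Z_T=\frac1{\sqrt T}\int_0^T\psi(X_t)^TdM_t,\qquad \Sigma(\mathcal L)=\mathbb EZ_T^2=\mu(\psi^TA\psi).$$
By Lemma 3.1, $\Sigma$ is bounded on $\mathcal D$.

**Theorem 4.3.** *Assume Condition 2.1 and (1.3). Then the following assertions hold for every $d\ge1$.*

- *We have*
$$\sup_{\mathcal L\in\mathcal D}\mathbb E\Big(\sqrt T\big(\hat{\mathcal V}_n-\mathcal V_{\Delta_n}(f)\big)-Z_T\Big)^2\to0. \tag{4.2}$$
*Hence $T\,\mathbb E(\hat{\mathcal V}_n-\mathcal V_{\Delta_n}(f))^2\to\Sigma(\mathcal L)$ uniformly over $\mathcal D$, and for each $\mathcal L$,*
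$$\sqrt{n\Delta_n}\,\big(\hat{\mathcal V}_n-\mathcal V_{\Delta_n}(f)\big)\xrightarrow{\ \mathscr D\ }\mathcal N\big(0,\Sigma(\mathcal L)\big).$$
- *If $f\in C^\beta$ for some $\beta\in[0,1]$ and $n\Delta_n^{3+2\beta}\to0$, these conclusions hold with $\mathcal V(f)$ in place of $\mathcal V_{\Delta_n}(f)$.*

### 4.2 Efficiency

Let $\mathcal L_0\in\mathcal D$ have coefficients $(m,A,b_0)$ with $\|b_0\|<\Lambda$. Let $\mathcal D_\eta$ consist of the generators in $\mathcal D$ with the same $m$ and $A$ and with $\|b-b_0\|\le\eta$.

**Theorem 4.4.** *Assume (1.3), and let $\theta_n$ be either $\mathcal V(f)$ or $\mathcal V_{\Delta_n}(f)$. For every $\eta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal L\in\mathcal D_\eta}T\,\mathbb E(\hat\theta-\theta_n)^2\ \ge\ \Sigma(\mathcal L_0),$$
*where the infimum is over all measurable functions of $(X_t)_{0\le t\le T}$. Moreover, $\sup_{\mathcal D_\eta}\Sigma\to\Sigma(\mathcal L_0)$ as $\eta\to0$.*

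Thus $\hat{\mathcal V}_n$ is locally asymptotically minimax in both cases of Theorem 4.3.

**Example 4.5.** Let $X$ be Brownian motion on the torus, $f(x)=\sqrt2\cos(2\pi x^1)$ and $\lambda=2\pi^2$. Then $g=\tilde g=f/\lambda$ and $w=\cos(4\pi x^1)/(4\lambda^2)$. This gives $\mathcal V(f)=2/\lambda$ and $\Sigma=9/\lambda^3$. The optimal relative mean squared error is asymptotically $9/(4\lambda T)$, whatever the dimension.

## 5 The rate condition

One might hope to remove the bias in Proposition 3.2 by a higher order correction, as in parametric models. In high dimensions this is impossible. For $0\le\beta\le1$, consider the continuous function
$$f_\beta(x)=\sum_{j\ge1}j^{-2}2^{-j\beta}\cos(2\pi2^jx^1),$$
which belongs to $C^\beta$.

**Theorem 5.1.** *Let $d\ge7+4\beta$ and $\Delta_n=n^{-1/\kappa}$ with $\kappa>1$. For every $\vartheta>\max\{1,\,2(1+\kappa)/(d+1)\}$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal L\in\mathcal D}\ \mathbb P\Big(|\hat\theta-\mathcal V(f_\beta)|\ge\Delta_n^{(1+\beta)\vartheta}\Big)\ \ge\ \frac12, \tag{5.1}$$
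*where the infimum is over all measurable functions of $x_0,\dots,x_n$. For $\beta=1$, (5.1) also holds with $\cos(2\pi x^1)$ in place of $f_1$.*

For $f_\beta$, the proof uses only driftless Itô diffusions with uniform invariant law and a smooth diagonal diffusion matrix between $I$ and $2I$. The last assertion shows that smoothness of $f$ beyond the Lipschitz condition does not help.

**Corollary 5.2.** *Let $d\ge7+4\beta$ and $\Delta_n=n^{-1/\kappa}$ with $\kappa>1$.*

- *Estimators of $\mathcal V(f)$ that are $\sqrt{n\Delta_n}$-consistent uniformly over $\mathcal D$ exist for every $f\in C^\beta$ if and only if $\kappa\le3+2\beta$.*
- *If $3+2\beta\le\kappa\le(d-1)/2$, the minimax root mean squared error for $\mathcal V(f_\beta)$ over $\mathcal D$ is $\Delta_n^{1+\beta+o(1)}$.*

For $d<7+4\beta$ the rate condition in Theorem 4.3 remains sufficient, but we have not determined the optimal exponent.

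## Appendix A: Proofs

**Proof of Lemma 2.2.** By (F1), $c\le p_1\le C$. Doeblin's theorem gives a unique invariant law and the first bound in (2.1). The density $\varrho(y)=\int p_1(x,y)\mu(dx)$ lies between $c$ and $C$. Since $\varrho=P_1^\dagger\varrho$, it is Hölder continuous by (F2).

We have $\tilde P_t\phi=\varrho^{-1}P_t^\dagger(\varrho\phi)$. Hence $\tilde P_t$ satisfies the Gaussian bounds, the Hölder bound in (F2) and the first bound in (2.1). The Gaussian upper bounds give (2.3) in both directions of time.

By duality, $P_t-\mu$ decays exponentially on $L^1(\mu)$ as well as on $L^\infty(\mu)$, and therefore on $L^2(\mu)$ by interpolation. The remaining bounds follow from (F2) and (F3) for $t\le1$, and from $P_t\phi^*=P_1P_{t-1}\phi^*$ for $t>1$. The $L^2$ bounds for $\tilde P_t$ follow by taking adjoints. ∎

**Proof of Lemma 3.1.** The $H^1$ bound follows from (2.1) and (F3). The $C^\alpha$ bounds follow by integrating or summing (2.1) and (2.2). For $(k-1)\Delta<t\le k\Delta$, (2.3) gives
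$$\|P_{k\Delta}\phi-P_t\phi\|\le C\Delta^{\alpha/2}[P_t\phi]_\alpha .$$
Integrating over $t>0$ and using (2.2) gives the last bound. The same arguments apply to the reversed process. ∎

**Proof of Proposition 3.2.** Let $\|f\|_{C^\beta}\le1$ and $\gamma(t)=\mu(f^*P_tf^*)$. By (2.3),
$$\|P_tf-f\|\le Ct^{\beta/2},\qquad \gamma(0)-\gamma(t)=\tfrac12\mathbb E\big(f(X_t)-f(X_0)\big)^2\le Ct^\beta .$$
The telescoping series $\mathcal LP_tf=\sum_{j\ge0}\mathcal LP_{2^jt}(f-P_{2^jt}f)$ and (2.1) give $\|\mathcal LP_tf\|_2\le Ct^{\beta/2-1}$. The same bound holds for $\tilde{\mathcal L}\tilde P_tf$. For $k=2,3$, it follows that
$$|\gamma^{(k)}(t)|=\Big|\mu\Big(\tilde{\mathcal L}\tilde P_{t/3}f\cdot(\mathcal L^{k-2}P_{t/3})\mathcal LP_{t/3}f\Big)\Big|\le Ct^{\beta-k}.$$
Taylor's formula on $[t,2t]$ then gives $|\gamma'(t)|\le Ct^{\beta-1}$.

Now $\mathcal V_\Delta(f)/2$ is the trapezoidal approximation to $\int_0^\infty\gamma(t)\,dt=\mathcal V(f)/2$. Its error on $[0,\Delta]$ is at most $C\Delta^{1+\beta}$. Since $\gamma$ and $\gamma'$ vanish at infinity, the Euler–Maclaurin formula bounds its error on $[\Delta,\infty)$ by
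$$C\Delta^2|\gamma'(\Delta)|+C\Delta^3\int_\Delta^\infty|\gamma'''(t)|\,dt\le C\Delta^{1+\beta}. \qquad ∎$$

**Proof of Proposition 3.3.** The differences in (3.1) are stationary martingale differences. By (F4), the sum of the first $j$ of them equals
$$\Delta\sum_{k=1}^j\phi^*(x_k)-\int_0^{j\Delta}\phi^*(X_t)\,dt$$
up to a term bounded by $C\|\phi\|$. Keep $\Delta$ fixed and let $j\to\infty$. After division by $j\Delta$, the variance of the Riemann sum tends to $\mathcal V_\Delta(\phi)$. The variance of the integral and its covariance with the Riemann sum both tend to $\mathcal V(\phi)$.

The left side of (3.1) therefore equals $\Delta(\mathcal V_\Delta(\phi)-\mathcal V(\phi))$, and Proposition 3.2 with $\beta=0$ gives (3.1). Finally, (3.2) follows by orthogonality, because $\sum_{k\le n}D_k(\phi)$ differs from $\Delta\sum_{k\le n}\phi^*(x_k)$ by at most $C\|\phi\|$. ∎

**Proof of Lemma 4.1.** The variables $S_{jr-1}$, $j\in\mathbb Z$, are sums over consecutive blocks, and $S_{r-1}=\tilde S_0$. Therefore
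$$\tau\mathcal V_\Delta(f)=\operatorname{Var}\tilde S_0+2\sum_{j=2}^{2q}\operatorname{Cov}(\tilde S_0,S_{jr-1})+2\sum_{j\ge0}\operatorname{Cov}(\tilde S_0,S_{\ell+jr}).$$
In the last series, substitute (2.4) in the second argument and then (2.6) in the first. Each substitution produces a telescoping series, the second by stationarity:
$$\begin{aligned}\sum_{j\ge0}\operatorname{Cov}(\tilde S_0,S_{\ell+jr})&=\operatorname{Cov}(\tilde S_0,W_{\ell-r})+\sum_{j\ge0}\operatorname{Cov}(\tilde S_0,R_{\ell+jr})\\&=\operatorname{Cov}(\tilde S_0,W_{\ell-r})+\operatorname{Cov}(\tilde W_r,R_\ell)+\sum_{j\ge0}\operatorname{Cov}(\tilde R_0,R_{\ell+jr}).\end{aligned}$$

The variable $\tilde R_0$ depends on $x_0,\dots,x_{qr}$, while $R_{\ell+jr}$ depends on observations with index at least $\ell+jr-qr\ge qr+jr$. By the Markov property and (2.1),
$$|\operatorname{Cov}(\tilde R_0,R_{\ell+jr})|=\big|\operatorname{Cov}\big(\tilde z_q(x_{qr}),z_q(x_{\ell+jr-qr})\big)\big|\le Ce^{-cj\tau}\|\tilde z_q\|\,\|z_q\|.$$
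The sum over $j$ is at most $C\tau^{-1}\|\tilde z_q\|\|z_q\|$.

The other covariances correspond term by term to the products in (4.1). They differ from the expected products by products of means, and $\mathbb ES_0=\mathbb E\tilde S_0=\mathbb ER_0=\tau\mu(F)$. Since $\tau^{-1}$ and $q$ are at most $L_n$, the lemma follows. ∎

**Proof of Lemma 4.2.** Let $\Pi$ be the $L^2(\mu)$-projection onto $\mathcal P$, which averages over each cube. Put $P=P_\tau$ and $s=(I-P)U_\Delta f$. By (2.2) and Lemma 3.1, for large $n$,
$$\|(I-\Pi)P\phi\|\le\delta\|\phi\|,\qquad \|(I-\Pi)s\|\le\delta\|f\|,\qquad \delta\le\tfrac12 .$$
For $F=f^*$, the Markov property gives
$$z_1=s+Pu-v_1,\qquad z_l=Pz_{l-1}-v_l\quad(2\le l\le q). \tag{A.1}$$

We first prove an a priori bound. For $v\in\mathcal P^q$, let
$$\eta=\max\{|\mu(u)|,\|\Pi z_1\|,\dots,\|\Pi z_q\|\}.$$
The coordinates of $G(v)$ are $\mu(1_Kz_l)$ and $\mu(u)$, and $\mu(K)\ge c/N$. Hence $\eta\le CN|G(v)|$. As $(I-\Pi)v_l=0$, (A.1) implies
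$$\|z_1\|\le\eta+\delta(\|f\|+\|u\|),\qquad \|z_l\|\le\eta+\delta\|z_{l-1}\|, \tag{A.2}$$
so that $\sum_l\|z_l\|\le2q\eta+2\delta(\|f\|+\|u\|)$.

Adding the equations in (A.1) gives
$$(I-P)(u-U_\Delta f)=P\sum_{l<q}z_l-\sum_{l\le q}z_l .$$
By (2.1), $\|\phi^*\|\le C\tau^{-1}\|(I-P)\phi\|$ for bounded $\phi$. Thus
$$\|u-U_\Delta f\|\le\eta+C\tau^{-1}\big\{q\eta+\delta(\|f\|+\|u\|)\big\}.$$
Since $\delta/\tau\to0$ and $\|U_\Delta f\|\le C\|f\|$, the term containing $\|u\|$ can be absorbed. Solving (A.1) for the $v_l$, we conclude that
$$\|v-v^0\|+\sum_l\|z_l\|\le L_n\big(N|G(v)|+\delta\|f\|\big). \tag{A.3}$$

Since $\mathbb ER_0=0$, the affine map $G$ takes values in the subspace of $\mathbb R^{qN+1}$ where the coordinates with $l=q$ sum to zero. This subspace has the same dimension as $\mathcal P^q$. The linear part of $G$ is the map obtained for $f=0$, which is injective by (A.3). Hence $\bar v$ exists and is unique. Applying (A.3) with $f=0$ to $v-\bar v$ gives (c).

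At $\bar v$ we have $\eta=0$. Then (A.3) gives the bound in (a), and (A.2) with (A.3) gives (b). Integrating (A.1) with respect to $\mu$ gives $\mu(\bar v_l)=0$. All the estimates used also hold for the reversed process. ∎

**Proof of Theorem 4.3.** All bounds in this proof are uniform over $\mathcal D$.

*Step 1: the estimating equations.* Call the following variables *basic*: the constant $1$, the variable $f(x_0)$, and those indicators $1_K(x_i)$ and block averages $r^{-1}\sum_{k=0}^{r-1}f(x_{i+k})$ that occur in (2.5), in its reversed version or in (4.1). There are at most $CqN$ of them, and each is bounded by $1$.

Let $\Omega_n$ be the event that
$$|(\mathbb E_n-\mathbb E)HH'|\le T^{-1/2}\log T\quad\text{for all basic }H,H'.$$
By Lemma B.1, $\mathbb P(\Omega_n^c)\le T^{-10}$ for large $n$.

On $\Omega_n$ we have $|\mu(\hat F)|\le L_nT^{-1/2}$. Expanding in basic variables also gives
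$$|G_n(v)-G(v)|\le L_nN^2(1+\|v\|)T^{-1/2}\qquad\text{for all }v\in\mathcal P^q .$$
Now $|G_n(\hat v)|\le|G_n(\bar v)|$, $G(\bar v)=0$ and $\|\bar v\|\le C$. Lemma 4.2(c) therefore yields
$$\|\hat v-\bar v\|\le L_nN^3T^{-1/2}(1+\|\hat v-\bar v\|).$$
As $N\le T^{1/20}$, it follows that
$$\|\hat v-\bar v\|\le L_nT^{-7/20}\quad\text{on }\Omega_n. \tag{A.4}$$
The same holds for the reversed estimator.

*Step 2: removing the estimated functions.* Let $\hat\Psi$, $\bar\Psi$ and $\Psi^0$ be (4.1) evaluated at $(\hat F,\hat v,\hat{\tilde v})$, $(f^*,\bar v,\bar{\tilde v})$ and $(f^*,v^0,\tilde v^0)$, respectively. In $\mathbb E\hat\Psi$, the estimated functions are held fixed. Then
$$\begin{aligned}\mathbb E_n\hat\Psi-\mathcal V_\Delta(f)={}&(\mathbb E_n-\mathbb E)\Psi^0+(\mathbb E_n-\mathbb E)(\bar\Psi-\Psi^0)\\&+(\mathbb E_n-\mathbb E)(\hat\Psi-\bar\Psi)+\big(\mathbb E\hat\Psi-\mathcal V_\Delta(f)\big).\end{aligned}$$

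The function $\bar\Psi-\Psi^0$ is nonrandom and bounded by $L_n\delta$, by Lemma 4.2(a). By Lemma B.1, the second term has $L^2$ norm at most $L_n\delta T^{-1/2}$.

On $\Omega_n$, the difference $\hat\Psi-\bar\Psi$ is a linear combination of products of two basic variables. By (A.4), the absolute values of its coefficients sum to at most $L_nN^2T^{-7/20}$. The third term is therefore at most $L_nT^{-3/4}$ on $\Omega_n$.

By Lemma 4.2(b) and (A.4), the functions $z_q$ and $\tilde z_q$ belonging to $\hat\Psi$ are bounded on $\Omega_n$ by $L_n(\delta^q+T^{-7/20})$. Since $q\to\infty$, eventually $\delta^q\le T^{-1}$. By Lemma 4.2(a) and (A.4), the means of $W_0$ and $\tilde W_0$ are at most $L_nT^{-7/20}$ in absolute value. Lemma 4.1 now bounds the fourth term by $L_nT^{-7/10}$ on $\Omega_n$.

On $\Omega_n$ we have $|\hat\Psi|\le L_n$, so the truncation is inactive. The contribution of $\Omega_n^c$ is negligible, because $|\hat{\mathcal V}_n|\le T$ and $|\Psi^0|\le L_n$. Thus
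$$\sqrt T\big(\hat{\mathcal V}_n-\mathcal V_\Delta(f)\big)=\sqrt T(\mathbb E_n-\mathbb E)\Psi^0+o_{L^2}(1). \tag{A.5}$$

*Step 3: the leading term.* Write $\Psi^0=\Psi_1+\Psi_2+\Psi_3$ according to the three terms in (4.1). Since $|\Psi_1|\le C\varepsilon$, Lemma B.1 shows that $\Psi_1$ contributes $o_{L^2}(1)$ to (A.5).

Next,
$$\Psi_2=\frac2r\sum_{k=0}^{r-1}f^*(x_k)\,U_\Delta f(x_{\ell-r}).$$
By Lemma 3.1 and (2.3), replacing $U_\Delta f(x_{\ell-r})$ by $g(x_k)$ changes $\Psi_2$ by at most $C\varepsilon^{\alpha/2}$ in $L^2$. This change is negligible by Lemma B.1. After the replacement, the sample mean is $2n^{-1}\sum_{k=1}^n(f^*g)(x_k)+O(\ell/n)$, where $\ell/n=\varepsilon/T$. Hence (3.2) gives
$$\sqrt T(\mathbb E_n-\mathbb E)\Psi_2=\frac2{\sqrt T}\int_0^T\nabla w(X_t)^TdM_t+o_{L^2}(1). \tag{A.6}$$

Finally,
$$\Psi_3=\frac2\tau\,\tilde U_\Delta f(x_r)\sum_{k=\ell-r+1}^{\ell}D_k(f).$$
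Thus $\mathbb E\Psi_3=0$, and changing the order of summation gives
$$\mathbb E_n\Psi_3=\frac2{(n-2\ell+1)\Delta}\sum_{k=1}^na_kD_k(f).$$
Here $|a_k|\le C$, and $a_k$ is a function of $x_0,\dots,x_{k-1}$. Except for $O(\ell)$ indices $k$ at the ends of the sample, $a_k$ is an average of values $\tilde U_\Delta f(x_j)$ with $k-\ell\le j\le k-1$.

For these interior indices and $(k-1)\Delta<t\le k\Delta$, Lemma 3.1 and the reversed form of (2.3) give
$$\mathbb E\big((a_k-\tilde g(X_t))^2\mid X_t\big)\le C\varepsilon^\alpha .$$
By (3.1) and the Itô isometry,
$$\frac1T\,\mathbb E\Big(\sum_{k=1}^na_kD_k(f)-\int_0^T\tilde g(X_t)\nabla g(X_t)^TdM_t\Big)^2\le C\Delta+C\Big(\varepsilon^\alpha+\frac\varepsilon T\Big)\mu(\nabla g^TA\nabla g).$$
The right side tends to zero by Lemma 3.1. Together with (A.5) and (A.6), this proves (4.2).

The ergodic theorem and the martingale central limit theorem show that $Z_T$ converges in law to $\mathcal N(0,\Sigma(\mathcal L))$. The second assertion follows from Proposition 3.2, because $T\Delta^{2+2\beta}=n\Delta^{3+2\beta}$. ∎

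**Proof of Theorem 4.4.** Objects without a subscript belong to $\mathcal L_0$. A subscript $e$ refers to the drift $b_0+e$. Put $\mathcal B=e^T\nabla$.

For $\phi\in L^2$ we have $-\mathcal L_eU\phi=\phi-\mu(\phi)-\mathcal BU\phi$. Applying $\mu_e$ and $U_e$ gives
$$\mu_e(\phi)=\mu(\phi)+\mu_e(\mathcal BU\phi),\qquad U_e\phi=U\phi-\mu_e(U\phi)+U_e\mathcal BU\phi. \tag{A.7}$$
By Lemma 3.1, both $\|d\mu_e/d\mu-1\|_2$ and the norm of $U_e-U:L^2\to H^1$ are $O(\|e\|)$. By duality, $\|\tilde g_e-\tilde g\|_2=O(\|e\|)$.

The functions $\varrho_e$, $g_e$ and $\tilde g_e$ are bounded in $C^\alpha$, so they converge uniformly as $\|e\|\to0$. Hence $\psi_e\to\psi$ in $L^2$, which proves the last assertion of the theorem. Moreover, (A.7) gives
$$\begin{aligned}\mathcal V_e(f)&=2\mu_e(f^*g)-2\mu_e(f^*)\mu_e(g)+2\mu_e(f^*U_e\mathcal Bg)\\&=\mathcal V(f)+2\mu(\mathcal Bw)+2\mu(\tilde g\,\mathcal Bg)+O(\|e\|^2)\\&=\mathcal V(f)+\mu(e^T\psi)+O(\|e\|^2).\end{aligned}$$

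Fix a bounded vector field $\zeta$ and a number $s_0>0$, and take $e=sT^{-1/2}A\zeta$ with $|s|\le s_0$. These generators belong to $\mathcal D_\eta$ for large $n$. We claim that, uniformly in $s$,
$$\sqrt T(\theta_{n,e}-\theta_n)=s\,\mu(\zeta^TA\psi)+o(1). \tag{A.8}$$
For $\theta_n=\mathcal V(f)$ this has just been shown.

For $\theta_n=\mathcal V_\Delta(f)$, take any sequence of values of $s$. By (F4) and the uniform convergence of $\varrho_e$, the laws of the path on $[0,T]$ under $\mathcal L_e$ and $\mathcal L_0$ are equivalent and mutually contiguous. Subtracting the expansions (4.2) under the two laws shows that the left side of (A.8) equals $Z_T-Z_{T,e}+o_{\mathbb P}(1)$. The variable $Z_T-Z_{T,e}$ does not depend on the sampling step. We may therefore replace $(n,\Delta)$ by $(n^2,\Delta/n)$, which has the same horizon, at a cost $o(1)$. For this finer scheme, Proposition 3.2 reduces (A.8) to the case already treated.

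We have $\mu_e\ge(1-o(1))\mu$ uniformly in $s$. It therefore suffices to bound the risk from below in the model with initial law $\mu$. By (F4), the Fisher information about $s$ in that model is
$$\frac1T\,\mathbb E_e\int_0^T(\zeta^TA\zeta)(X_t)\,dt=\mu(\zeta^TA\zeta)+o(1).$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk for $s$ from below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The prior density $s_0^{-1}\cos^2(\pi s/(2s_0))$ has information $\pi^2/s_0^2$. By (A.8), the limit inferior in the theorem is at least
$$\frac{\mu(\zeta^TA\psi)^2}{\mu(\zeta^TA\zeta)+\pi^2/s_0^2}.$$
Let $\zeta\to\psi$ in $L^2(\mu)$, and then let $s_0\to\infty$. ∎

**Proof of Theorem 5.1.** Choose $\vartheta'$ strictly between $\max\{1,2(1+\kappa)/(d+1)\}$ and $\vartheta$. Let $h$ be a negative power of $2$ with $h^2\asymp\Delta^{\vartheta'}$. Then, for some $c_0>0$ and large $n$,
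$$\frac{h^4+Th^{d+1}}{\Delta^2}\le n^{-c_0}. \tag{A.9}$$
Fix an integer $J$ so large that $h^{1-d}n^{1/2-c_0J/2}\to0$. In this proof, constants may depend on $J$.

*Step 1: the models and the priors.* Divide $\mathbb T^{d-1}$ into cubes $K$ of side $h$. Let $\chi_K$ be a smooth function with values in $[0,1]$, supported in $K$ and equal to $1$ on the concentric cube of side $h/2$. For numbers $t_K\in[0,1]$, put
$$\sigma^2=1+\sum_Kt_K\chi_K .$$
Let $X=(X^1,Y)$, where $Y$ is Brownian motion on $\mathbb T^{d-1}$ and $dX^1_s=\sigma(Y_s)dB_s$ for an independent Brownian motion $B$. This is (1.2) with $m=1$, $b=0$ and $A=\operatorname{diag}(\sigma^2,1,\dots,1)$. Its invariant law is uniform.

Let $\nu_0$ and $\nu_1$ be the laws of $j/J$ when $j$ is binomial with parameters $(J,\frac12)$, conditioned to be even and odd, respectively. Then
$$\int\phi\,d(\nu_0-\nu_1)=2^{1-J}\sum_{j=0}^J(-1)^j\binom Jj\phi(j/J). \tag{A.10}$$
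Under prior $i\in\{0,1\}$, the $t_K$ are independent with law $\nu_i$.

*Step 2: the priors separate the variance.* We use only that $f=f_\beta$ has the form
$$f=\sum_{k\ge0}a_k\cos(2\pi kx^1),\qquad \sum_ka_k^2\le C,\qquad \max_{1/h\le k\le2/h}a_k^2\ge\frac{ch^{2\beta}}{\log^4(1/h)}. \tag{A.11}$$
Put $\omega_k=2\pi^2k^2$ and $O_K(s)=\int_0^s\chi_K(Y_u)\,du$. Conditioning on $Y$ gives
$$\mathcal V(f)=\sum_{k\ge1}a_k^2\int_0^\infty e^{-\omega_ks}\,\mathbb E\prod_Ke^{-\omega_kt_KO_K(s)}\,ds. \tag{A.12}$$

By (A.10), the Laplace transform of $\nu_0$ at $z\ge0$ exceeds that of $\nu_1$ by $2^{1-J}(1-e^{-z/J})^J\ge0$. Hence, for every $k$, every $s$ and every path of $Y$, the mean of the product in (A.12) is at least as large under prior $0$ as under prior $1$.

To bound the difference from below, retain only the index $k$ attaining the maximum in (A.11) and the times $s\in[h^2/2,h^2]$. Retain also only the paths that stay in the central part of a single cube during $[0,h^2]$. By Brownian scaling, these paths have probability at least $c$. For such a path, one $O_K(s)$ equals $s$, the others vanish, and $\omega_ks\ge\pi^2$. The two prior means of $\mathcal V(f)$ therefore differ by at least
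$$\Gamma_n=\frac{ch^{2+2\beta}}{\log^4(1/h)},\qquad\text{and}\qquad \frac{\Gamma_n}{\Delta^{(1+\beta)\vartheta}}\to\infty .$$

Since $\mathbb EO_K(s)\le sh^{d-1}$, (A.12) gives
$$\Big|\frac{\partial\mathcal V(f)}{\partial t_K}\Big|\le h^{d-1}\sum_{k\ge1}\frac{a_k^2}{\omega_k}\le Ch^{d-1}.$$
By the Efron–Stein inequality, the variance of $\mathcal V(f)$ under either prior is at most $Ch^{d-1}\le Ch^{6+4\beta}=o(\Gamma_n^2)$.

*Step 3: the data do not separate the priors.* The data are a function of $X_0^1$, the whole path of $Y$ on $[0,T]$, and the real increments $\xi_i=\int_{(i-1)\Delta}^{i\Delta}\sigma(Y_s)dB_s$. The law of $(X_0^1,Y)$ does not depend on the $t_K$. Given this pair, the $\xi_i$ are independent centred normal variables with variances
$$\Delta+\sum_Kt_KO_{iK},\qquad O_{iK}=O_K(i\Delta)-O_K((i-1)\Delta).$$

Change the law of the $t_K$ from $\nu_0$ to $\nu_1$ one cube at a time. The right side of (A.10) is a multiple of a $J$th finite difference, and so is a multiple of an average of $\phi^{(J)}$ over $[0,1]$. Apply this to the conditional density of $(\xi_i)$ as a function of $t_K$, with the other coefficients fixed. By Lemma B.3, the total variation distance between the two marginal laws of the data is at most
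$$C\sum_K\mathbb E\,s_K^J,\qquad s_K^2=\Delta^{-2}\sum_{i=1}^nO_{iK}^2\le\Delta^{-2}O_K(T)\max_iO_{iK}.$$
By the Cauchy–Schwarz inequality, Lemma B.2 and (A.9),
$$\mathbb E\,s_K^J\le\Delta^{-J}\big(\mathbb EO_K(T)^J\big)^{1/2}\big(n\,\mathbb EO_K(\Delta)^J\big)^{1/2}\le Cn^{1/2}\Big(\frac{h^4+Th^{d+1}}{\Delta^2}\Big)^{J/2}\le Cn^{1/2-c_0J/2}.$$
There are $h^{1-d}$ cubes, so the distance tends to zero by the choice of $J$.

*Step 4: conclusion.* Given $\hat\theta$, test one prior against the other by comparing $\hat\theta$ with the midpoint of the two prior means. By Step 3, one of the two error probabilities is at least $\frac12-o(1)$. By Step 2, an error implies $|\hat\theta-\mathcal V(f)|\ge\Gamma_n/4$, outside an event of probability $o(1)$. This proves (5.1).

For the last assertion, let $\Phi(x)=x+\frac h{4\pi}\sin(2\pi x/h)$. This is a diffeomorphism of $\mathbb T$ with $\frac12\le\Phi'\le\frac32$. The process $(\Phi(X^1),Y)$ has generator (1.2) with
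$$m=1/\Phi',\qquad A=\operatorname{diag}(\sigma^2\Phi'^2,1,\dots,1),\qquad b=0,$$
where $\Phi'$ is evaluated at $\Phi^{-1}(x^1)$. It belongs to $\mathcal D$ because $\Lambda\ge5$. The asymptotic variance of $\cos(2\pi x^1)$ for this process equals that of the even function
$$\cos(2\pi\Phi(x^1))=\cos(2\pi x^1)-\tfrac h2\sin(2\pi x^1)\sin(2\pi x^1/h)+O(h^2)$$
for $X$. The coefficient of this function at $k=1/h+1$ is $h/4+O(h^2)$. Thus (A.11) holds with $\beta=1$, and Steps 2–4 apply unchanged. ∎

**Proof of Corollary 5.2.** By Theorem 4.3 and Proposition 3.2, the root mean squared error of $\hat{\mathcal V}_n$ for $\mathcal V(f)$ is $O(T^{-1/2}+\Delta^{1+\beta})$, uniformly over $\mathcal D$. Since $T^{-1/2}=\Delta^{(\kappa-1)/2}$, this gives both upper bounds.

If $\kappa>3+2\beta$, then $1+\beta<(\kappa-1)/2$, and
$$\frac{2(1+\beta)(1+\kappa)}{d+1}\le\frac{(1+\beta)(1+\kappa)}{4+2\beta}<\frac{\kappa-1}2 .$$
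We can therefore choose $\vartheta$ in Theorem 5.1 so that $\sqrt T\,\Delta^{(1+\beta)\vartheta}\to\infty$. This excludes uniform $\sqrt T$-consistency for $f_\beta$. If $\kappa\le(d-1)/2$, every $\vartheta>1$ is allowed, which gives the lower bound in the second assertion. ∎

## Appendix B: Moment bounds

**Lemma B.1.** *Let $H$ be a function of $(x_{-\ell},\dots,x_\ell)$, and suppose that $\ell\Delta\le1$ and $T\ge4$. Then $\operatorname{Var}(\mathbb E_nH)\le C\operatorname{Var}(H)/T$. If $|H|\le1$, then*
$$\mathbb P\big(|(\mathbb E_n-\mathbb E)H|>y\big)\le2e^{-cTy^2},\qquad y>0.$$

*Proof.* By the Markov property and (2.1), the covariance of two shifts of $H$ that are $k$ steps apart is at most $Ce^{-ck\Delta}\operatorname{Var}H$ in absolute value. Summing gives the first bound.

For the second, consider the Doob martingale of $\mathbb E_nH$ along $\sigma(X_t:0\le t\le j)$, $j=-1,0,\dots,\lceil T\rceil$. Shifts whose window ends by time $j-1$ contribute nothing to its $j$th increment. A shift whose window starts at time $j+t$, $t\ge0$, contributes at most $Ce^{-ct}/n$, by (2.1). There are at most $C/\Delta$ other shifts, and each contributes at most $C/n$. The increments are thus bounded by $C/T$, and Azuma's inequality applies. ∎

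**Lemma B.2.** *Let $Y$ be Brownian motion on $\mathbb T^{d-1}$, $d\ge4$, and let $O(s)$ be the time it spends in a given cube of side $h$ during $[0,s]$. For every integer $J\ge1$,*
$$\mathbb E\,O(s)^J\le J!\,C^J(h^2+sh^{d-1})^J .$$

*Proof.* The transition density at time $u$ is at most $C(1+u^{-(d-1)/2})$. From any starting point, the mean of $O(s)$ is therefore at most
$$\int_0^s\min\big\{1,\,Ch^{d-1}(1+u^{-(d-1)/2})\big\}\,du\le C(h^2+sh^{d-1}).$$
Write $O(s)^J$ as $J!$ times an integral over ordered times, and apply the Markov property successively. ∎

**Lemma B.3.** *Let $\varphi_t$ be the joint density of independent centred normal variables with variances $e_i+to_i$, $i=1,\dots,n$, where $e_i\ge\Delta$ and $o_i\ge0$. Put $s^2=\sum_i(o_i/\Delta)^2$. For $t\ge0$ and $J\ge1$,*
$$\|\partial_t^J\varphi_t\|_{L^1(\mathbb R^n)}\le2\,J!\,(2s)^J .$$

*Proof.* We may assume $s>0$. For complex $z$ with $|z|\le1/(2s)$, passing from $t$ to $t+z$ multiplies the $i$th variance by $1+y_i$, where $\sum_i|y_i|^2\le1/4$. The $L^1$ norm of the corresponding complex Gaussian factor is
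$$\Big(\frac{|1+y_i|}{\operatorname{Re}(1+y_i)}\Big)^{1/2}\le(1+4|y_i|^2)^{1/4}\le e^{|y_i|^2}.$$
Hence $\|\varphi_{t+z}\|_{L^1}\le e^{1/4}<2$. Cauchy's formula on the circle $|z|=1/(2s)$ completes the proof. ∎
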